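# Estimation of the conditional extreme value index beyond the small-ball rate, for Gaussian-dominated functional covariates under irregular censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rutikanga and Diop (2021) proved asymptotic normality of a kernel Hill estimator for a right-censored response given a functional covariate. We consider Hilbert-valued covariates whose unknown law is polynomially dominated by a Gaussian measure with eigenvalues of order $j^{-\alpha}$. For these, their theorem cannot give a standard error below $(\log n)^{-(\alpha-1)/2}$. We use a semi-metric learned from the data. For a bounded Lipschitz index and a uniform second-order bound of exponent $\beta$, we obtain asymptotic normality at almost every curve, with any standard error that vanishes more slowly than $(\log n)^{-(\alpha+1)/2}\log\log n$. The conditionally independent censoring needs only a polynomial lower bound on its survival function. It need not be regularly varying or continuous in the covariate. In this class the rate, including the factor $\log\log n$, is minimax for the error at a random curve. We also find the minimax rate when the lower bound is of Weibull type.

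**Key words:** censored data; conditional extreme value index; functional data; small-ball probability; minimax rate.

**AMS 2010 Mathematics Subject Classification:** 62G32; 62G20; 62N02.

## 1. Introduction

Let $X$ take values in a separable Hilbert space $\mathbf E$, with law $\mu$. A positive response $Y$ is censored by $C\in(0,\infty]$, and $Y$ and $C$ are independent given $X$. The data are $n$ independent copies of $(X,Z,\delta)$, where $Z=\min(Y,C)$ and $\delta=\mathbf 1_{\{Y\le C\}}$. Write $\overline F(\cdot|x)$ and $\overline G(\cdot|x)$ for the conditional survival functions of $Y$ and $C$. The response has a heavy tail in the following sense.

**(A1)** For all $x\in\mathbf E$ and $u\ge1$,
$$\overline F(u|x)=r_1(x)\exp\Big\{-\int_1^u\Big(\frac1{\gamma_1(x)}-\varepsilon_1(v|x)\Big)\frac{dv}v\Big\},$$
with $\underline\gamma\le\gamma_1(x)\le\overline\gamma$ and $|\varepsilon_1(u|x)|\le B_0u^{-\beta}$. Here $0<\underline\gamma<\overline\gamma$ and $B_0,\beta>0$.

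The target is $\gamma_1(x)$. For a threshold $y$, put
$$U=\log(Z/y)\mathbf 1_{\{Z>y\}},\qquad D=\delta\mathbf 1_{\{Z>y\}},\qquad w(x)=\mathbb E[D\,|\,X=x].$$
Rutikanga and Diop (2021), hereafter RD, study the estimator
$$\frac{\sum_i\mathcal K(d(x,X_i)/h)\,U_i}{\sum_i\mathcal K(d(x,X_i)/h)\,D_i},\tag{1}$$
with a kernel $\mathcal K$ and a fixed semi-metric $d$, which for us is the distance of $\mathbf E$. They assume that $\overline G(\cdot|x)$ is also regularly varying, and impose second-order and Lipschitz conditions on the law of $Z$.

Their Theorem 1 states that (1) is asymptotically normal around $\gamma_1(x)$, with variance $\sigma_n^2\gamma_1^2(x)/p(x)$. Here $p(x)$ is the limiting uncensored proportion in the tail, and $\sigma_n^{-2}$ has the order of $n\,\mathbb P(Z>y|X=x)\,\mathbb P(d(x,X)\le h)$. One of their conditions is
$$\sigma_n^{-1}h\log y\to0.\tag{2}$$
So the standard error must exceed the radius of a ball that contains data. For the covariates studied here, this radius is at least of order $(\log n)^{-(\alpha-1)/2}$.

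We show that, at almost every curve, $h$ in (2) can be replaced by $(\log n)^{-(\alpha+1)/2}$, which is smaller by a factor $\log n$. We do so with no regularity of the censoring, and we show that the resulting rate is optimal in that setting.

### 1.1. Literature review

The ratio (1) goes back to Beirlant *et al.* (2007) and Einmahl *et al.* (2008). Ndao *et al.* (2016) and Stupfler (2016) treated finite-dimensional covariates, and Gardes and Girard (2012) treated functional covariates without censoring. Recent work on censored extremes includes Bladt and Rodionov (2023) and Bladt and Henningsen (2026). We know of no limit theorem for the censored tail index that goes beyond the small-ball rate.

In functional regression, logarithmic lower bounds governed by small-ball probabilities or by entropy are due to Mas (2012), Chagny and Roche (2014) and Meister (2016). Polynomial methods can do better on average over a Gaussian design. See Bizeul and Klartag (2025) in high dimension, Adcock *et al.* (2024) for weighted Hermite expansions, and Adcock *et al.* (2026) for their use with an estimated covariance. Adcock, Maier and Parhi (2025) asked for the minimax rate under algebraic eigenvalue decay, and Liu (2026) obtained sharp rates under product measures. We claim no novelty for the exponent $(\alpha+1)/2$ in ordinary regression.

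Those results do not settle the present problem. Uncensored exceedances have covariate law proportional to $w\,d\mu$. The weight $w$ is unknown, may be discontinuous everywhere, and becomes more uneven as $y$ grows. Theorem 2 shows that this changes the minimax rate.

We borrow several ideas.

- The pilot below is a minimum-distance estimator in the manner of Yatracos (1985). Its criterion is a form of multicalibration (Hébert-Johnson *et al.*, 2018).
- Lemma 1 uses the total time on test (Epstein and Sobel, 1953).
- Lemma 4 uses a Gaussian form of the time-reversal argument of Lyons and Zheng (1988).
- The lower bound combines the equivalent independent model of Tsiatis (1975) with aligned perturbations of a weight and a regression function, as in Robins *et al.* (2009).

### 1.2. Construction of the estimator

Let $m$ be the largest power of two with $3m\le n$. There are three tuning parameters: the threshold $y$, a number $\ell$, and an integer $k$. The first two depend on $n$ only through $m$.

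*Step 1: a space of polynomials.* From $X_1,\dots,X_m$ compute the mean $\bar X$ and the empirical covariance operator $\hat\Sigma$, with eigenpairs $(\hat\lambda_j,\hat e_j)$ in decreasing order. Put
$$J=\lceil e^{\sqrt{\log m}}\rceil,\qquad z(x)=(\langle x-\bar X,\hat e_j\rangle)_{j\le J},\qquad |\nu|_*=\sum_{j\le J}\nu_j/\hat\lambda_j\quad(\nu\in\mathbb N_0^J).$$
Let $V$ be the span of the $N=\lfloor\sqrt m\rfloor$ monomials $z(x)^\nu$ with smallest $|\nu|_*$, with ties broken lexicographically. Let $\mathcal G$ be the countable set of functions $[v]=\min(\max(v,0),\ell)$, where $v\in V$ has rational coefficients.

*Step 2: a pilot.* Let $P_m$ be the empirical measure of observations $m+1,\dots,2m$. Let $\mathcal A$ consist of the sets $\{g-g'>c\}$ with $g,g'\in\mathcal G$ and rational $c>0$. With $\sup\emptyset=0$, define
$$M(g)=\sup\Big\{\frac{|P_m[(U-g(X)D)\mathbf 1_A(X)]|}{P_m[D\mathbf 1_A(X)]}:\ A\in\mathcal A,\ P_m[D\mathbf 1_A(X)]\ge e^{-8\ell}\Big\}.$$
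Let $\tilde\gamma$ be the first element of $\mathcal G$, in a fixed enumeration, with $M(\tilde\gamma)\le\inf_{\mathcal G}M+1/m$.

*Step 3: the Hill estimator.* The learned semi-metric is $|\tilde\gamma(x)-\tilde\gamma(x')|$. Take the ball
$$B(x)=\{x':|\tilde\gamma(x')-\tilde\gamma(x)|\le e^{-\ell}\}.$$
Starting from observation $2m+1$, let $\tau$ be the index of the $k$th uncensored exceedance with covariate in $B(x)$. Define
$$\hat\gamma(x)=\frac{\sum_{2m<i\le\tau}\mathbf 1_{B(x)}(X_i)U_i}{\sum_{2m<i\le\tau}\mathbf 1_{B(x)}(X_i)D_i}=\frac1k\sum_{2m<i\le\tau}\mathbf 1_{B(x)}(X_i)U_i.\tag{3}$$
If the sample ends before $\tau$, put $\hat\gamma(x)=\tilde\gamma(x)$. Thus (3) is (1) with a uniform kernel and the learned semi-metric, stopped after $k$ events.

Section 2 states the results, Section 3 illustrates them, and Section 4 discusses their limits. The proofs are in the Appendix, Section 5.

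## 2. Assumptions and asymptotic results

**(A2)** $|\gamma_1(x)-\gamma_1(x')|\le L\|x-x'\|$ for all $x,x'\in\mathbf E$, where $L>0$.

**(A3)** There are a Gaussian measure $\mu_0$ on $\mathbf E$ and constants $\alpha>1$, $K_0\ge1$, $\eta\in(0,1]$ with two properties. The covariance eigenvalues of $\mu_0$ satisfy $K_0^{-1}j^{-\alpha}\le\lambda_j\le K_0j^{-\alpha}$, and
$$\mu(A)\le K_0\,\mu_0(A)^\eta\quad\text{for every Borel set }A.$$

**(A4)** $y\to\infty$, $\ (\alpha+1)\log\log m\le\ell\le(\log m)/100$, and $w(x)\ge e^{-\ell}$ for all $x$.

The estimator uses neither $\mu$ nor $\mu_0$. Apart from conditional independence, (A4) is the only condition on the censoring.

Throughout, $c$ and $K$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions. Put
$$\rho_m=(\log m)^{-(\alpha+1)/2},\qquad b_m=y^{-\beta}+\ell\rho_m.$$

**Remark 1.** Compared with RD, we drop regular variation of $\overline G$ and the second-order condition on it. We also drop all continuity in $x$ other than that of $\gamma_1$. We add (A3), and our bounds are uniform in $x$.

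We first compare the estimator with a Gamma variable.

**Proposition 1.** *Suppose (A1)–(A4) hold and $n$ is large. There is a random set $\mathcal N_m\subset\mathbf E$, determined by the first $2m$ observations and not depending on $k$, such that*
$$\mathbb E\,\mu(\mathcal N_m)\le K(\log m)^{-2}$$
*and the following holds conditionally on those observations. For $x\notin\mathcal N_m$ and $k\le\sqrt m$, outside an event of probability at most $m^{-1/3}$,*
$$\hat\gamma(x)=\gamma_1(x)\frac{S_k}k+R,$$
*where $S_k$ has the Gamma$(k,1)$ law and $\mathbb E|R|\le Kb_m$.*

**Theorem 1.** *Suppose (A1)–(A4) hold, $k\to\infty$, and*
$$\sqrt k\,\big(y^{-\beta}+\ell(\log n)^{-(\alpha+1)/2}\big)\to0.\tag{4}$$
*Then, for $\mu$-almost every $x$,*
$$\sqrt k\,\big(\hat\gamma(x)-\gamma_1(x)\big)\xrightarrow{D}\mathcal N\big(0,\gamma_1^2(x)\big).$$
*Moreover, for large $n$ and uniformly over the models that satisfy (A1)–(A4) with the same constants,*
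$$\int\sup_t\Big|\mathbb P\Big(\sqrt k\,\frac{\hat\gamma(x)-\gamma_1(x)}{\gamma_1(x)}\le t\Big)-\Phi(t)\Big|\,\mu(dx)\le K\big(k^{-1/2}+k^{1/4}b_m^{1/2}+(\log m)^{-2}\big),\tag{5}$$
*where $\Phi$ is the standard normal distribution function.*

The limit is that of RD. Indeed $k$ counts uncensored exceedances, so it corresponds to their $p(x)\sigma_n^{-2}$. The improvement is in the admissible range.

By Lemma 2(b), every ball of radius $h_n\asymp(\log n)^{-(\alpha-1)/2}$ has probability $O(n^{-3})$. So $\sigma_n\to0$ forces $h>h_n$ eventually, and (2) then gives $\sigma_n\gg h_n\log y$. For polynomial censoring tails and $y$ a power of $\log m$, one may take $\ell\asymp\log y$. The second term of (4) is then condition (2) with $h_n/\log n$ in place of $h$.

To discuss optimality, fix $\kappa>0$, $\underline r\in(0,1]$, $\theta\ge0$, and a law $\mu$ satisfying (A3). Let $\mathcal P_\theta$ be the class of models with design $\mu$ that satisfy (A1), (A2), $r_1\ge\underline r$ and
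$$\overline G(u|x)\ge\underline r\,e^{-\Lambda_\theta(u)}\quad(u\ge1),\qquad \Lambda_\theta(u)=\kappa\int_1^uv^{\theta-1}dv.$$
The case $\theta=0$ is a polynomial lower bound. It covers the censoring laws of RD whenever their parameters obey bounds uniform in $x$. Define
$$\psi_n=\begin{cases}(\log n)^{-(\alpha+1)/2}\log\log n,&\theta=0,\\[2pt](\log n)^{-\frac{(\alpha+1)\beta}{2(\beta+\theta)}},&0<\theta\le\frac{2\beta}{\alpha-1},\\[2pt](\log n)^{-\beta/\theta},&\theta>\frac{2\beta}{\alpha-1}.\end{cases}$$
Let $X_0\sim\mu$ be independent of the sample.

**Theorem 2.** *Let $\mu$ satisfy (A3) and let $\theta\ge0$.*

*(i) One can choose $y$ and $\ell$, depending only on $m$ and the constants of the class, so that (A4) holds throughout $\mathcal P_\theta$ and $b_m\le K\psi_n$. Theorem 1 then applies to every $k\to\infty$ with $k\psi_n^2\to0$. For $k=\lceil\psi_n^{-2}\rceil$ and all $t>0$,*
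$$\limsup_n\ \sup_{\mathcal P_\theta}\mathbb P\big(|\hat\gamma(X_0)-\gamma_1(X_0)|>t\psi_n\big)\le K/t.$$

*(ii) There is $c>0$ such that*
$$\liminf_n\ \inf_{\check\gamma}\ \sup_{\mathcal P_\theta}\mathbb P\big(|\check\gamma(X_0)-\gamma_1(X_0)|\ge c\psi_n\big)\ge\tfrac12.$$
*The infimum is over all estimators, including those that know $\mu$.*

*(iii) In the subclass where $\overline F(u|x)=u^{-1/\gamma_1(x)}$ and $\overline G(u|x)=u^{-\kappa}$, statement (ii) holds with $\rho_n$ in place of $\psi_n$ and $1/15$ in place of $1/2$.*

Hence the left side of (5) can be made to vanish uniformly over $\mathcal P_\theta$ when $k\to\infty$ and $k\psi_n^2\to0$. No estimator achieves this when $k\psi_n^2\to\infty$. By (iii), even Pareto censoring that is independent of $X$ could save at most the factor $\log\log n$ over the rate for $\theta=0$.

**Remark 2.** The average over $x$ in (5) is needed. Fix $x$, and consider two Pareto models with indices $\gamma_0$ and $\gamma_0+L(h_n-\|\cdot-x\|)_+$. Their samples can be coupled to agree with probability $1-O(n^{-2})$. So no estimator beats $h_n$ at a prescribed curve uniformly over the class. Theorem 1 says that in each given model, almost every curve is easier than this worst case.

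**Confidence intervals.** Under the conditions of Theorem 1, the interval with endpoints $\hat\gamma(x)\big(1\pm\Phi^{-1}(1-a/2)/\sqrt k\big)$ has asymptotic level $1-a$ for $\mu$-almost every $x$. No feature of the censoring has to be estimated.

## 3. Illustrations

### 3.1. Designs

Condition (A3) holds for every Gaussian law with eigenvalues of order $j^{-\alpha}$. By Hölder's inequality, it also holds for every law with a density in $L^s(\mu_0)$ for some $s>1$.

For instance, let $X$ solve $dX(t)=f(t,X(t))\,dt+dW(t)$ on $[0,1]$, with $X(0)=0$ and an unknown bounded measurable drift $f$. By Girsanov's theorem, its law has a square-integrable density with respect to Wiener measure. So (A3) holds in $L^2[0,1]$ with $\alpha=2$.

### 3.2. Results

For such a diffusion, the standard error in the theorem of RD is of larger order than $(\log n)^{-1/2}$. Theorems 1 and 2 allow any vanishing standard error of larger order than the following.

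| Lower bound on $\overline G(u\mid x)$ | Minimax rate $\psi_n$ |
|---|---|
| polynomial | $(\log n)^{-3/2}\log\log n$ |
| Weibull, shape $\theta\le2\beta$ | $(\log n)^{-3\beta/(2\beta+2\theta)}$ |
| Weibull, shape $\theta>2\beta$ | $(\log n)^{-\beta/\theta}$ |

For general $\alpha$, the rate $\psi_n$ is faster than the small-ball rate exactly when $\theta<2\beta/(\alpha-1)$.

## 4. Conclusion and further work

For Gaussian-dominated covariates, learning the semi-metric extends the limit theorem of RD, at almost every curve, to standard errors smaller by a factor $\log n$. It also removes the regularity conditions on the censoring. Over $\mathcal P_\theta$, the admissible range is sharp up to the boundary case $k\asymp\psi_n^{-2}$.

The results are asymptotic. The numerical constants in (A4) are not optimized, we give no efficient algorithm for Step 2, and the best tuning depends on the constants of the class. As in RD, normality comes from undersmoothing. The proof of Theorem 2(ii) uses censoring that jumps with $x$, so we do not claim that the factor $\log\log n$ is needed under the Lipschitz conditions of RD.

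## 5. Appendix

### 5.1. Preliminary

Throughout, $n$ is large, so that $\ell\ge\overline\gamma$ and $B_0y^{-\beta}\le1/(2\overline\gamma)$. By (A4), $e^{-\ell}\le\rho_m^2\le(\log m)^{-2}$. We use three standard facts. For the first two see Bogachev (1998), and for the third see van der Vaart and Wellner (1996, Sections 2.2, 2.3 and 2.6).

**(F1)** If $f$ is a 1-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$. Consequently, a Gaussian element $W$ of a Hilbert space satisfies $\mathbb P\big(\|W\|>t(\mathbb E\|W\|^2)^{1/2}\big)\le2e^{-t^2/8}$.

**(F2)** For Gaussian polynomials of degree at most two, each $L^r$ norm is bounded by the $L^2$ norm times a constant depending only on $r$.

**(F3)** The sets $\{v>0\}$, with $v$ in an $N$-dimensional function space, have at most $(m+1)^N$ traces on $m$ points. If a countable class of sets has at most $H$ traces on any $m$ points, and $\xi$ is a function of one observation with law $P$, then
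$$\mathbb E\sup_A|(P_m-P)[\xi\mathbf 1_A]|\le2\sqrt{2\log(2H)\,P\xi^2/m}.$$

Let $\lambda(u|x)=(1/\gamma_1(x)-\varepsilon_1(u|x))/u$ be the hazard rate of $Y$, and put $I=\int_y^{Z\vee y}\lambda(u|X)\,du$.

**Lemma 1.** *Suppose (A1) holds.*

*(a) $|U-\gamma_1(X)I|\le Ky^{-\beta}I$, $\ \mathbb E[I|X]=w(X)$, and $\mathbb EU^2\le K$.*

*(b) Let $B$ be a Borel set with $\int_Bw\,d\mu>0$. In an infinite i.i.d. sequence, the sum of the $I_i\mathbf 1_B(X_i)$, up to and including the $k$th index with $D_i\mathbf 1_B(X_i)=1$, has the Gamma$(k,1)$ law.*

**Proof of Lemma 1.** By (A1), $|\gamma_1(X)I-U|\le\overline\gamma B_0y^{-\beta}U$ and $U\le2\overline\gamma I$. This gives the first bound.

Given $(X,C)$ and $\{Y>y\}$, the variable $E=\int_y^Y\lambda(u|X)du$ is standard exponential. With $e_0=\int_y^{C\vee y}\lambda(u|X)du$, we have $I=E\wedge e_0$ and $D=\mathbf 1_{\{E\le e_0\}}$ almost surely. Both have conditional mean $1-e^{-e_0}$, and both vanish on $\{Y\le y\}$. Also $\mathbb EI^2\le2$. This proves (a).

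For $s\ge0$, under the same conditioning,
$$\mathbb E\big[e^{-sI}(1+s)^D\big]=\int_0^{e_0}(1+s)e^{-(1+s)t}dt+e^{-(1+s)e_0}=1.$$
Put $\phi_j=\mathbb E[e^{-sI\mathbf 1_B};D\mathbf 1_B=j]$ for $j=0,1$. It follows that $\phi_0+(1+s)\phi_1=1$. The sum up to the first event therefore has Laplace transform $\phi_1/(1-\phi_0)=1/(1+s)$. The sums between successive events are i.i.d., which proves (b). ∎

Let $\Sigma$ and $\Sigma_0$ be the covariance operators of $\mu$ and $\mu_0$.

**Lemma 2.** *Suppose (A3) holds.*

*(a) If $\Psi$ is a polynomial of degree at most two in finitely many continuous linear functionals, then $\|\Psi\|_{L^2(\mu)}\le K\|\Psi\|_{L^2(\mu_0)}$. If $\Psi$ is affine, then also $\|\Psi\|_{L^2(\mu)}\ge c\|\Psi\|_{L^2(\mu_0)}$. Moreover $c\Sigma_0\preceq\Sigma\preceq K\Sigma_0$ and $\mathbb E\|X-\mathbb EX\|^4\le K$.*

*(b) Let $q=\lceil3\eta^{-1}\log n\rceil$ and $h_n=e^{-3/2}\sqrt{q\lambda_q}$. Let $\pi(x)\in\mathbb R^q$ be the first $q$ coordinates of $x$ in the eigenbasis of $\Sigma_0$. Then $h_n\asymp(\log n)^{-(\alpha-1)/2}$ and*
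$$\sup_{z\in\mathbb R^q}\mathbb P(\|\pi(X)-z\|\le h_n)\le K_0n^{-3}.$$

**Proof of Lemma 2.** (a) Normalize so that $\|\Psi\|_{L^2(\mu_0)}=1$. By (F2) with $r=3/\eta$ and (A3), $\mu(|\Psi|>t)\le Kt^{-3}$. This gives the upper bound.

If $\Psi$ is affine, it is a normal variable with unit second moment under $\mu_0$, so $\mu_0(|\Psi|\le t)\le Kt$. Thus $\mu(|\Psi|\le c)\le1/2$ for a small $c$, which gives the lower bound. Minimizing over the constant term of $\Psi$ compares $\Sigma$ with $\Sigma_0$. The fourth moment bound follows from (F1) and (A3).

(b) Under $\mu_0$ the density of $\pi(X)$ is at most $(2\pi\lambda_q)^{-q/2}$. A ball of radius $h$ in $\mathbb R^q$ has volume at most $(2\pi eh^2/q)^{q/2}$. So the $\mu_0$-probability is at most $e^{-q}$, and (A3) concludes. ∎

Let $\Omega_1$ be the event that $\|\bar X-\mathbb EX\|\le m^{-1/3}$ and $\|\hat\Sigma-\Sigma\|_{HS}\le m^{-1/3}$, where $HS$ denotes the Hilbert–Schmidt norm. By the fourth moment bound and Chebyshev's inequality, $\mathbb P(\Omega_1^c)\le Km^{-1/3}$. Define
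$$Q=\mathcal N(0,\mathrm{diag}(\hat\lambda_1,\dots,\hat\lambda_J)),\qquad \mathrm{res}(x)=\Big\|x-\bar X-\sum_{j\le J}z_j(x)\hat e_j\Big\|.$$

**Lemma 3.** *Suppose (A3) holds. There is a constant $\eta'>0$ such that, on $\Omega_1$,*

1. *$\hat\lambda_j\asymp j^{-\alpha}$ uniformly in $j\le J$;*
2. *$\mu(z\in A)\le KQ(A)^{\eta'}$ for all Borel sets $A\subset\mathbb R^J$;*
3. *$\mu(\mathrm{res}>\rho_m)\le1/m$.*

**Proof of Lemma 3.** By Lemma 2(a), the eigenvalues of $\Sigma$ are of order $j^{-\alpha}$. Since $J=m^{o(1)}$, claim 1 follows from Weyl's inequality.

Under $\mu$, the vector $z$ has mean of norm at most $m^{-1/3}$. Its covariance is within $m^{-1/3}$ of that of $Q$ in Hilbert–Schmidt norm. Let $\mathcal N(z_0,S_0)$ be the law of $z$ under $\mu_0$. Lemma 2(a) gives $S_0\succeq cJ^{-\alpha}\mathrm{Id}$. Put $\xi=S_0^{-1/2}(z-z_0)$.

Apply Lemma 2(a) to affine functions of $\xi$, and to $\xi^TW\xi-\mathrm{tr}\,W$ for symmetric matrices $W$. The latter has $L^2(\mu_0)$ norm $\sqrt2\|W\|_{HS}$. We obtain
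$$\|\mathbb E_\mu\xi\|\le K,\qquad\|\mathrm{Cov}_\mu\xi-\mathrm{Id}\|_{HS}\le K,\qquad\mathrm{Cov}_\mu\xi\succeq c\,\mathrm{Id}.$$
Under $Q$, the mean and covariance of $\xi$ differ from these by $O(J^\alpha m^{-1/3})=o(1)$. So, after a rotation, the coordinates of $\xi$ under $Q$ are independent $\mathcal N(a_j,s_j)$, with $s_j\ge c$ and $\sum_j\{a_j^2+(s_j-1)^2\}\le K$. Under $\mu_0$ they are independent standard normal.

Choose a constant $\zeta>0$ such that $s_j'=(1+\zeta)s_j-\zeta\ge c/2$ for all $j$. Write $\phi_{a,s}$ for the $\mathcal N(a,s)$ density. A Gaussian integral gives
$$\log\int\phi_{0,1}^{1+\zeta}\phi_{a_j,s_j}^{-\zeta}=\frac{\zeta(1+\zeta)a_j^2}{2s_j'}+\frac{1+\zeta}2\log s_j-\frac12\log s_j'\le K\{a_j^2+(s_j-1)^2\},$$
because the terms linear in $s_j-1$ cancel. Summing over $j$ and applying Hölder's inequality yields $\mu_0(z\in A)\le KQ(A)^{\zeta/(1+\zeta)}$. With (A3), this proves claim 2.

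By Weyl's inequality again,
$$\mathbb E_\mu\mathrm{res}^2\le\mathrm{tr}\,\Sigma-\sum_{j\le J}\langle\Sigma\hat e_j,\hat e_j\rangle+m^{-2/3}\le KJ^{1-\alpha}+2Jm^{-1/3}+m^{-2/3}\le KJ^{1-\alpha}.$$
Since $\mathrm{res}^2$ is a sum of squares of affine functions, Lemma 2(a) gives the same bound under $\mu_0$. By (F1) and (A3),
$$\mu(\mathrm{res}>\rho_m)\le K\exp(-c\rho_m^2J^{\alpha-1})\le1/m.\qquad∎$$

The next lemma is the source of the gain. It gives a polynomial that is accurate outside a set too small for the weight $w$ to magnify.

**Lemma 4.** *Suppose (A1)–(A4) hold. On $\Omega_1$ there is $g^*\in\mathcal G$ with*
$$\mu\big(|g^*-\gamma_1|>K\ell\rho_m\big)\le e^{-10\ell}.$$

**Proof of Lemma 4.** For $t,T>0$, Lemma 3 and a comparison with an integral give
$$\#\{\nu:|\nu|_*\le T\}\le e^{tT}\prod_{j\le J}(1-e^{-t/\hat\lambda_j})^{-1}\le\exp(tT+Kt^{-1/\alpha}).$$
Taking $t=T^{-\alpha/(\alpha+1)}$ bounds this by $\exp(KT^{1/(\alpha+1)})$. Fix $T=c\rho_m^{-2}$, with $c$ so small that the count is below $N$. The set $\{|\nu|_*\le T\}$ is closed under lowering coordinates. Hence $V$ contains every Hermite polynomial $H_\nu$ of $Q$ with $|\nu|_*\le T$.

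The function $f(z)=\gamma_1(\bar X+\sum_jz_j\hat e_j)$ is $L$-Lipschitz and bounded by $\overline\gamma$. Also $|\gamma_1(x)-f(z(x))|\le L\,\mathrm{res}(x)$.

For $s>0$, now put $t=s/T$. Let $(W,W')$ be jointly Gaussian with both marginals equal to $Q$. Take the pairs $(W_j,W_j')$ independent, with correlations $e^{-t/\hat\lambda_j}$. Put $f_t(z)=\mathbb E[f(W')|W=z]$. By Mehler's formula, the map $f\mapsto f_t$ multiplies the coefficient of $H_\nu$ by $e^{-t|\nu|_*}$. So the projection $v$ of $f_t$ on the span of $\{H_\nu:|\nu|_*\le T\}$ satisfies $\|f_t-v\|_{L^2(Q)}\le\overline\gamma e^{-s}$. Therefore
$$Q(|f_t-v|>e^{-s/2})\le\overline\gamma^2e^{-s}.\tag{6}$$

The vectors $W^+=(W'+W)/2$ and $W^-=(W'-W)/2$ are independent. The coordinates of $W^-$ are independent and centred, with variances $\hat\lambda_j(1-e^{-t/\hat\lambda_j})/2\le t/2$. Given $W^+$, the difference
$$f(W')-f(W)=f(W^++W^-)-f(W^+-W^-)$$
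is an odd, $2L$-Lipschitz function of $W^-$. By (F1) and Jensen's inequality, $\int e^{a(f_t-f)}dQ\le e^{a^2L^2t}$ for all real $a$. Hence
$$Q\big(|f_t-f|>2Ls/\sqrt T\big)\le2e^{-s}.\tag{7}$$

Take $s=K_1\ell$ with $K_1\ge2$, so that $e^{-s/2}\le\rho_m$. Then (6), (7) and Lemma 3 give
$$\mu\big(|v\circ z-\gamma_1|>K\ell\rho_m\big)\le K'e^{-\eta'K_1\ell}+1/m,$$
where $K'$ does not depend on $K_1$. For a large constant $K_1$, the right side is at most $e^{-10\ell}/2$, because $\ell\le(\log m)/100$. Polynomials with rational coefficients approximate $v\circ z$ in $\mu$-measure. Clipping to $[0,\ell]$ does not increase the error. ∎

**Lemma 5.** *Suppose (A1)–(A4) hold. With probability at least $1-Km^{-1/13}$, the set $\mathcal E=\{|\tilde\gamma-\gamma_1|>Kb_m\}$ satisfies*
$$\int_{\mathcal E}w\,d\mu\le5e^{-8\ell}.$$

**Proof of Lemma 5.** Condition on the first $m$ observations, assume $\Omega_1$, and take $g^*$ from Lemma 4. For $0<a<\ell$,
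$$\{[v]-[v']>a\}=\{v-v'>a\}\cap\{v>a\}\cap\{v'<\ell-a\},$$
and the left side is empty for $a\ge\ell$. Since $V$ contains the constants, $\mathcal A$ has at most $(m+1)^{3N}+1$ traces on $m$ points.

Apply (F3) to $\xi=D$ and to $\xi=U-g^*(X)D$. By Lemma 1(a), the expected suprema are at most $K(\log m)^{3/2}m^{-1/4}$. So, with probability at least $1-Km^{-1/13}$,
$$|(P_m-P)[\xi\mathbf 1_A]|\le m^{-1/6}\le e^{-10\ell}\tag{8}$$
for both choices of $\xi$ and all $A\in\mathcal A$. We work on this event.

Suppose $P_m[D\mathbf 1_A]\ge e^{-8\ell}$. Then $\int_Aw\,d\mu\le2P_m[D\mathbf 1_A]$ by (8). Lemmas 1(a) and 4 give
$$|P[(U-g^*D)\mathbf 1_A]|\le\int_A(|\gamma_1-g^*|+Ky^{-\beta})\,w\,d\mu\le Kb_m\int_Aw\,d\mu+\ell e^{-10\ell}.$$
With (8), this yields $M(g^*)\le Kb_m+(\ell+1)e^{-2\ell}\le Kb_m$. By the definition of $\tilde\gamma$, there is a positive rational $a\le Kb_m$ with $M(\tilde\gamma)+M(g^*)\le a$.

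Let $A=\{\tilde\gamma-g^*>a\}\in\mathcal A$. If $P_m[D\mathbf 1_A]\ge e^{-8\ell}$, then
$$aP_m[D\mathbf 1_A]<P_m[(\tilde\gamma-g^*)D\mathbf 1_A]\le\big(M(\tilde\gamma)+M(g^*)\big)P_m[D\mathbf 1_A],$$
which is a contradiction. So (8) gives $\int_Aw\,d\mu\le2e^{-8\ell}$. The same holds for $\{g^*-\tilde\gamma>a\}$. Adding the exceptional set of Lemma 4 completes the proof. ∎

### 5.2. Proof of main results

**Proof of Proposition 1.** If the conclusion of Lemma 5 fails, put $\mathcal N_m=\mathbf E$. Otherwise put
$$\mathcal N_m=\mathcal E\cup\{x:\mu(B(x))<e^{-3\ell}\}.$$
Since $w\ge e^{-\ell}$, we have $\mu(\mathcal E)\le5e^{-7\ell}$. Split $[0,\ell]$ into at most $2\ell e^\ell$ intervals of length at most $e^{-\ell}$. If $\tilde\gamma(x)$ lies in one of them, then $B(x)$ contains the preimage of that interval. So the second set has measure at most $2\ell e^{-2\ell}\le e^{-\ell}$. This gives $\mathbb E\mu(\mathcal N_m)\le K(\log m)^{-2}$.

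Fix $x\notin\mathcal N_m$, and put $B=B(x)$ and $w_B=\int_Bw\,d\mu\ge e^{-4\ell}$. On $B\setminus\mathcal E$ we have $|\gamma_1-\gamma_1(x)|\le2Kb_m+e^{-\ell}$. Hence
$$\frac1{w_B}\int_B|\gamma_1-\gamma_1(x)|\,w\,d\mu\le2Kb_m+e^{-\ell}+5\overline\gamma e^{-4\ell}\le Kb_m.\tag{9}$$

Extend the sample to an infinite i.i.d. sequence, and condition on its first $2m$ terms. The stopping time $\tau-2m$ has mean $k/w_B$. By Markov's inequality,
$$\mathbb P(\tau>n)\le ke^{4\ell}/m\le m^{-1/3}.$$
Define
$$S_k=\sum_{2m<i\le\tau}I_i\mathbf 1_B(X_i),\qquad R=\frac1k\sum_{2m<i\le\tau}\big(U_i-\gamma_1(x)I_i\big)\mathbf 1_B(X_i).$$
On $\{\tau\le n\}$ we have $\hat\gamma(x)=\gamma_1(x)S_k/k+R$. By Lemma 1(b), $S_k$ is Gamma$(k,1)$. Wald's identity, Lemma 1(a) and (9) give
$$\mathbb E|R|\le\frac1{w_B}\int_B\big(|\gamma_1-\gamma_1(x)|+Ky^{-\beta}\big)w\,d\mu\le Kb_m.\qquad∎$$

**Proof of Theorem 1.** Condition (4) implies $k\le\sqrt m$ for large $n$. Apply the Berry–Esseen theorem to $S_k$. Apply Markov's inequality to $\sqrt k|R|$ at the level $(\sqrt k\,b_m)^{1/2}$. By Proposition 1, the integrand in (5) is then at most
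$$K\big(k^{-1/2}+k^{1/4}b_m^{1/2}\big)+m^{-1/3}+\mathbb P(x\in\mathcal N_m).$$
Integration in $x$ gives (5). Since $m$ runs over powers of two,
$$\int\sum_m\mathbb P(x\in\mathcal N_m)\,\mu(dx)\le K\sum_{j\ge1}j^{-2}<\infty.$$
Thus $\mathbb P(x\in\mathcal N_m)\to0$ for $\mu$-almost every $x$, which proves the convergence at these points. ∎

**Proof of Theorem 2(i).** In $\mathcal P_\theta$, for large $y$,
$$w(x)\ge\mathbb P(y<Y\le2y|X=x)\,\overline G(2y|x)\ge cy^{-1/\underline\gamma}e^{-\Lambda_\theta(2y)}\ge e^{-K_2\Lambda_\theta(y)}.$$
Take $\ell=\max\{K_2\Lambda_\theta(y),(\alpha+1)\log\log m\}$.

For $\theta=0$, take $y=(\log m)^{(\alpha+1)/(2\beta)}$. Then $\ell\asymp\log\log m$ and $b_m\asymp\psi_n$.

For $\theta>0$, take $y=c_1(\log m)^{\min\{(\alpha+1)/(2\beta+2\theta),\,1/\theta\}}$. Then $\ell\le Ky^\theta\le(\log m)/100$ if $c_1$ is small. Also $\ell\rho_m\le Ky^{-\beta}$ and $y^{-\beta}\asymp\psi_n$.

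The probability bound follows from Proposition 1, the inequality $\mathbb E|S_k/k-1|\le k^{-1/2}$, and Markov's inequality. ∎

**Proof of Theorem 2(ii) and (iii).** Fix $a_0$ with $\underline\gamma<1/a_0<\overline\gamma$. We use the time scale $t=\log u\ge0$, on which a Pareto law of index $1/a$ has constant hazard $a$. Put $\Lambda(t)=\Lambda_\theta(e^t)$, and note that $\Lambda(t)\ge\kappa t$.

*Step 1: a random index function.* Take $q$, $h_n$ and $\pi$ from Lemma 2(b), and put $R_n=h_n/2$. Then $R_n/q\asymp\rho_n$. Let $1\le s\le q$ and $\omega>0$.

Let $\Xi$ be a homogeneous Poisson process on $\mathbb R^q$, with on average $e^{-s}$ points in a ball of radius $R_n$. Let $\chi$ equal $-1$ on $[0,R_ne^{-s/q}]$, equal $1$ on $[R_n,\infty)$, and be affine in between. Its slope is at most $4q/(sR_n)$. Define
$$a(x)=a_0+\omega\,\chi\big(\mathrm{dist}(\pi(x),\Xi)\big),\qquad\gamma_1(x)=1/a(x),\qquad\overline F(e^t|x)=e^{-a(x)t}.$$
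There is $c_0>0$ such that (A1) and (A2) hold for large $n$ whenever
$$\omega\to0\quad\text{and}\quad\omega\le c_0s\rho_n.\tag{10}$$
The law of $a(x)$ does not depend on $x$. A variable $a$ with this law satisfies
$$\mathbb P(a=a_0+\omega)=\exp(-e^{-s})\ge\tfrac12,\qquad\mathbb P(a=a_0-\omega)=1-\exp(-e^{-2s})\ge\tfrac12e^{-2s}.\tag{11}$$

Call the design *separated* if $\pi(X_0),\dots,\pi(X_n)$ are pairwise more than $2R_n$ apart. By Lemma 2(b), this has probability $1-O(1/n)$. Given a separated design, $a(X_0),\dots,a(X_n)$ are independent copies of $a$, because they depend on $\Xi$ in disjoint balls.

*Step 2: proof of (iii).* Take $s=1$, $\omega=c_0\rho_n$ and $\overline G(u|x)=u^{-\kappa}$. Given a separated design, $\gamma_1(X_0)$ is independent of the observed responses. By (11), it takes each of the values $1/(a_0\pm\omega)$ with probability at least $e^{-2}/2>1/15$. Any estimate is at distance at least $c\omega$ from one of them. This proves (iii).

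*Step 3: the censoring, for $\theta\le2\beta/(\alpha-1)$.* Put
$$\omega=c_1\psi_n,\qquad t_0=\beta^{-1}\log(B_0/\omega),\qquad s=\min\{\Lambda(t_0)/5,\ q\}.$$
Then $s\to\infty$. We check (10).

- If $\theta=0$, then $\Lambda(t_0)\sim\kappa(\alpha+1)(2\beta)^{-1}\log\log n$.
- If $\theta>0$ and $c_1\le1$, then $\Lambda(t_0)\ge c\psi_n^{-\theta/\beta}=c\psi_n/\rho_n$.
- In both cases $q\rho_n\ge c\psi_n$.

So $s\rho_n\ge c\psi_n$ with $c$ independent of $c_1$, and (10) holds for small $c_1$. For large $n$ we also have $8\omega\le\kappa$.

Define
$$n_\pm(t)=\mathbb E\big[(a-a_0)_\pm\,e^{-(a-a_0)t}\big],\qquad\varrho(t)=n_+(t)/n_-(t).$$
The function $\varrho$ is nonincreasing, and $\varrho(t)\ge\varrho(0)e^{-2\omega t}$. By (11), $1\le\varrho(0)\le2e^{2s}$. Put
$$G_+(t)=e^{-\Lambda(t)/2},\qquad G_-(t)=\min\{1,\ G_+(t)\varrho(t)\}.$$
These are absolutely continuous survival functions, and
$$G_\pm(t)\ge e^{-\Lambda(t)/2-2\omega t}\ge e^{-\Lambda(t)}.\tag{12}$$
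Write $G_a=G_+$ if $a\ge a_0$ and $G_a=G_-$ otherwise. Set $\overline G(e^t|x)=G_{a(x)}(t)$. For almost every realization of $\Xi$, this defines a model in $\mathcal P_\theta$.

Since $\Lambda(t_0)/2\ge2s+\log2$, we have $G_-=G_+\varrho$ on $[t_0,\infty)$. Consequently,
$$\mathbb E\big[(a-a_0)e^{-at}G_a(t)\big]=e^{-a_0t}\big(G_+(t)n_+(t)-G_-(t)n_-(t)\big)=0\qquad(t\ge t_0).\tag{13}$$

*Step 4: an equivalent model with constant index.* After averaging over $a$, the variable $\log Z$ has survival function $H_*(t)=\mathbb E[e^{-at}G_a(t)]$. Its uncensored sub-density is $h_*(t)=\mathbb E[ae^{-at}G_a(t)]$.

Put $a_*=h_*/H_*$. Then $|a_*-a_0|\le\omega$ everywhere, and $a_*=a_0$ on $[t_0,\infty)$ by (13). By the choice of $t_0$,
$$|a_*(t)-a_0|\le B_0e^{-\beta t}\qquad(t\ge0).$$
So $F_*(t)=\exp(-\int_0^ta_*)$ defines a response law that satisfies (A1) with $\gamma_1\equiv1/a_0$.

Put $G_*=H_*/F_*$. Then $G_*(0)=1$, and $G_*$ is nonincreasing because $-H_*'\ge h_*$. By (12),
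$$G_*(t)\ge e^{-\Lambda(t)/2-4\omega t}\ge e^{-\Lambda(t)}.$$
Let $\mathbb P_*$ be the model in which $X$, $Y$ and $C$ are independent, and $\log Y$ and $\log C$ have survival functions $F_*$ and $G_*$. It belongs to $\mathcal P_\theta$. Under $\mathbb P_*$, the variable $\log Z$ has survival function $H_*$ and uncensored sub-density $a_*H_*=h_*$. Thus $(Z,\delta)$ has exactly the averaged law.

*Step 5: conclusion.* Let $\overline{\mathbb P}$ be the mixture over $\Xi$ of the models of Step 3. Given a separated design, the pairs $(Z_i,\delta_i)_{1\le i\le n}$ have the same joint law under $\overline{\mathbb P}$ and $\mathbb P_*$. So the two laws of $(X_0,\text{data})$ are within $O(1/n)$ in total variation.

Under $\mathbb P_*$ the target is $1/a_0$. Under $\overline{\mathbb P}$ it is $1/(a_0+\omega)$ with probability $\exp(-e^{-s})\to1$. Let $\Delta_n\asymp\psi_n$ be half the distance between these two values. For every estimator,
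$$\mathbb P_*\big(|\check\gamma(X_0)-\gamma_1(X_0)|\ge\Delta_n\big)+\overline{\mathbb P}\big(|\check\gamma(X_0)-\gamma_1(X_0)|\ge\Delta_n\big)\ge1-o(1).$$
This proves (ii) for $\theta\le2\beta/(\alpha-1)$.

*Step 6: the case $\theta>2\beta/(\alpha-1)$.* Now define $t_0$ by $\Lambda(t_0)=2\log n$, and put $\omega=B_0e^{-\beta t_0}\asymp\psi_n$. Take $\overline G(e^t|x)=e^{-\Lambda(t)}$.

Consider two response laws that do not depend on $x$. The first has hazard $a_0+\omega$ throughout. The second has hazard $a_0+\omega$ on $[0,t_0]$ and $a_0$ afterwards. Both models belong to $\mathcal P_\theta$, and their indices differ by an amount of order $\psi_n$. Their samples can be coupled to agree unless some $C_i$ exceeds $e^{t_0}$, an event of probability at most $1/n$. The two-point argument of Step 5 completes the proof. ∎
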